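# When Is Feature Aggregation Never Worse than Least Squares? A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing groups of features with their averages gives a smaller linear model that remains interpretable. Bonetti, Metelli and Restelli found a correlation threshold above which averaging two features lowers the mean squared error, but it depends on the unknown coefficients. We ask whether such a guarantee can survive when the decision is taken from the data and is followed by plain least squares, with no shrinkage.

Conditionally on the training features, it cannot. With random Gaussian features the answer depends on the dimension. Given $D$ features, $n\ge 2D+3$ samples and one unlabeled feature vector, a data-driven choice between the full model and a model with $d$ averages can dominate the full model **if and only if $2d\ge D+3$**. Safe aggregation thus becomes possible at exactly five features.

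The dominating rule knows neither the covariance of the features nor the noise level, and it needs no unlabeled vector when an intercept is fitted. When $D$ is proportional to $n$, it can be combined with model selection to remove almost all the excess error for piecewise constant coefficients, while remaining better than the full model for every coefficient vector.

## 1 Introduction

Averaging is one of the simplest ways to reduce the dimension of a regression problem, and the reduced features keep their meaning. Bonetti et al. (2023a) analysed its effect on bias and variance. For two standardized features with sample correlation $\hat\rho$, they showed that averaging does not increase the Mean Squared Error (*MSE*) exactly when

$$\hat\rho\ \ge\ 1-\frac{2\sigma^2}{(n-1)(w_1-w_2)^2}.$$

Their algorithm, LinCFA, is built on this criterion, with the aim of returning a reduced model that is not worse than the full one. In practice the coefficients and the noise variance are replaced by estimates. The decision to aggregate is then random and correlated with the estimation error, so the comparison between two fixed models no longer applies.

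In this paper we ask whether *any* data-driven choice of the groups achieves that aim. We call a rule *safe* if its *MSE* is at most that of full least squares for all values of the parameters. Experience with preliminary tests suggests that a safe rule must never aggregate. This is correct when the training features are fixed. It is wrong when the *MSE* also averages over them.

We obtain three results for Gaussian features.

- A rule whose reduced models have at most $(D+2)/2$ groups is safe only if it never aggregates. This holds even if it knows the feature covariance and the noise variance.
- For every proper partition with at least $(D+3)/2$ groups, a simple rule chooses between that partition and the full model, and has strictly smaller *MSE* for all parameter values.
- In high dimension, the small gain from occasionally merging one pair of features pays for all the mistakes of a much more aggressive selection. Safety is then compatible with a large reduction in dimension and in error.

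**Outline:** Section 2 fixes the model and reviews earlier work. Section 3 describes the rule. Section 4 proves the dimension threshold, and Section 5 extends the rule to models with an intercept and to high dimension. Section 6 discusses limitations. Appendices A, B and C contain the proofs omitted from the main text.

## 2 Preliminaries

### 2.1 Notation and Assumptions

Let $D\ge2$, let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $y=w^Tx+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. We observe $n$ independent samples $(\mathbf X,\mathbf y)$ and one independent unlabeled vector $x_0\sim\mathcal N(0,\Sigma)$.

For a partition $\mathcal P$ of the features into $d$ groups, $V_{\mathcal P}$ is the space of coefficient vectors that are constant on each group. Regression on the $d$ averages is least squares over $V_{\mathcal P}$. We denote its solution by $\hat w_{\mathcal P}$ and its residual sum of squares by $RSS_{\mathcal P}$. The partition into singletons gives the *full* model, with solution $\hat w$ and residual sum $RSS$. All other partitions are *proper*.

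The expected squared error of $b\in\mathbb R^D$ on a fresh test sample is

$$L(b)=\sigma^2+(b-w)^T\Sigma(b-w).$$

We write $L_{\mathcal P}=L(\hat w_{\mathcal P})$ and $MSE_{\mathcal P}=\mathbb E[L_{\mathcal P}]$. A *rule* is a measurable, possibly randomized, map from $(\mathbf X,\mathbf y,x_0)$ to a partition $\hat{\mathcal P}$. It *aggregates* when $\hat{\mathcal P}$ is proper. Its *MSE* is $\mathbb E[L_{\hat{\mathcal P}}]$, and it is *safe* if this is at most $MSE_{\rm full}$ for all $(w,\Sigma,\sigma)$.

We use two known facts. First, let $\sigma^2_{\mathcal P}$ be the variance of $y$ given the $d$ averages. For $d<n-1$,

$$L_{\mathcal P}\sim\sigma_{\mathcal P}^2\Big(1+\frac{\chi^2_d}{\chi^2_{n-d+1}}\Big),\qquad RSS_{\mathcal P}\sim\sigma^2_{\mathcal P}\,\chi^2_{n-d},\qquad MSE_{\mathcal P}=\sigma^2_{\mathcal P}\frac{n-1}{n-d-1},\tag{1}$$

with independent variables in the ratio (Breiman and Freedman 1983; Leeb 2008, Proposition 3.1).

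Second, let $S$ have the $m\times m$ Wishart law $\mathcal W_m(n,I)$, with $n>m+1$. Then $\mathbb E[S^{-1}]=I/(n-m-1)$, and each diagonal entry of $S^{-1}$ is distributed as $1/\chi^2_{n-m+1}$. Bounding the operator norm by the trace gives

$$\mathbb E\|S^{-1}\|^s\le m^s\,\mathbb E[(\chi^2_{n-m+1})^{-s}]<\infty\qquad\text{for }2\le 2s<n-m+1.\tag{2}$$

### 2.2 Existing methods

#### 2.2.1 Aggregation and selection

Regression on averages of correlated features was studied by Park et al. (2007). LinCFA and its extensions to nonlinear and multi-task problems (Bonetti et al. 2023a, 2023b, 2024) rest on comparisons between fixed aggregations. With estimated coefficients, the bivariate LinCFA criterion aggregates when the $t$-statistic for $w_1=w_2$ has absolute value at most one. It is therefore a preliminary-test estimator (Bancroft 1944; Judge and Bock 1978).

The closest earlier result is due to Kempthorne (1984). He proved that, for in-sample prediction with a fixed design, every variable-selection procedure followed by least squares is admissible among such procedures. In particular, none dominates the full model. Proposition 1 below is a simple variant of this conclusion. Our main theorem determines when it fails under a random design.

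For random Gaussian designs, Breiman and Freedman (1983) and Leeb (2008) showed that the $S_p$ criterion selects a nearly optimal model. Their guarantees have error terms and do not give safety. Section 5.2 uses their criterion and their concentration argument, and adds exact domination of the full model.

#### 2.2.2 Shrinkage

Least squares is dominated by shrinkage from dimension three onwards, both in sample (James and Stein 1961) and under a random Gaussian design (Baranchik 1973). Some dominating estimators also set coefficients to zero, but they shrink the ones they retain (Zhou and Hwang 2005). We know of no earlier rule that dominates a full model of finite risk using unmodified least squares fits alone.

Brown (1990) discovered that an estimator can be admissible for every design and inadmissible after averaging over designs; see also Huber and Leeb (2012). Our result is a phenomenon of this kind, and Section 5.1 uses the sample mean of the features in the spirit of his work. The impossibility proof adapts the method of Blyth (1951), with the integration by parts of Brown and Hwang (1982). The positive result rests on a divergence computation, as in Stein (1981).

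## 3 Proposed Methodology

Fix a proper partition $\mathcal P$ with $d$ groups, and set

$$r=D-d,\qquad p=r+2.$$

Let $\hat y=\hat w^Tx_0$ and $\hat y_{\mathcal P}=\hat w_{\mathcal P}^Tx_0$ be the two predictions at the unlabeled point. Given $\lambda>0$, the **basic rule** returns $\mathcal P$ if

$$RSS_{\mathcal P}-RSS\le\frac{RSS}{n^2}\qquad\text{and}\qquad\left(\frac{(RSS_{\mathcal P}-RSS)\,|\mathbf X\hat w_{\mathcal P}|^2}{RSS^2}\right)^{p/2}<\lambda\,\frac{\hat y_{\mathcal P}(\hat y-\hat y_{\mathcal P})}{RSS},\tag{3}$$

and returns the full model otherwise. Thus it aggregates only when the training error barely increases and the prediction at $x_0$ moves towards zero.

The following heuristic, which is not used in the proofs, explains the exponent. Least squares projects onto $V_{\mathcal P}$ in the sample metric, whereas the error is measured in the population metric. In the latter the projection is slightly oblique, so it also moves the estimate *along* $V_{\mathcal P}$. Accepting only the moves that point towards the origin imitates shrinkage.

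Near a point $\theta\in V_{\mathcal P}$, such moves are profitable up to a size of order $1/|\theta|$. A move this small is available with probability of order $|\theta|^{-r}$. The mean shrinkage is then proportional to $\theta/|\theta|^{r+2}$. This field has positive divergence in $\mathbb R^d$ exactly when $d>r+2$, that is, when $2d\ge D+3$.

## 4 Finite-sample Analysis

Subsection 4.1 treats a fixed design. Subsections 4.2 and 4.3 treat the two sides of the threshold under a random design, and Subsection 4.4 combines them.

### 4.1 Fixed Design

**Proposition 1.** *Fix $\Sigma$, $\sigma$ and a design $\mathbf X$ of rank $D$. If $\mathbb E[L_{\hat{\mathcal P}}\mid\mathbf X]\le\mathbb E[L_{\rm full}\mid\mathbf X]$ for all $w$, then the rule almost surely does not aggregate.*

*Proof.* Let $S=\mathbf X^T\mathbf X$ and $g=\hat w-\hat w_{\hat{\mathcal P}}$. Then

$$L_{\hat{\mathcal P}}-L_{\rm full}=g^T\Sigma g-2g^T\Sigma(\hat w-w).\tag{4}$$

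Choose $K$ with $K\Sigma\succ2S$, and draw $w$ from $\mathcal N\big(0,\sigma^2(KS^{-1}\Sigma S^{-1}-S^{-1})\big)$. The posterior mean of $\hat w-w$ is $K^{-1}\Sigma^{-1}S\hat w$. Since $\hat w_{\hat{\mathcal P}}$ is an $S$-orthogonal projection of $\hat w$, we have $g^TS\hat w=g^TSg$.

The average of (4) is therefore $\mathbb E[g^T(\Sigma-2S/K)g]$, which is positive unless $g=0$ almost surely. Finally, $\hat w$ almost surely lies in no proper $V_{\mathcal P}$, and the laws for different $w$ have the same null sets. ∎

### 4.2 Coarse Partitions

From now on, expectations include the training features.

**Theorem 2.** *Let $n\ge2D+3$, and fix $\Sigma$ and $\sigma$. Suppose that every proper partition returned by a rule has at most $(D+2)/2$ groups. If its MSE is at most $MSE_{\rm full}$ for all $w$, then the rule almost surely does not aggregate.*

*Proof.* We average (4) against increasingly flat priors. A gain can arise only in thin tubes around the spaces $V_{\mathcal P}$, and its total tends to zero. The complete argument is in Appendix A. ∎

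*Remark 1.* Since $\Sigma$ and $\sigma$ are fixed, the rule may depend on them. Additional unlabeled data therefore cannot help.

### 4.3 Fine Partitions

In this subsection we assume $d\ge r+3$ and $n\ge D+2r+6$. We write $a\lesssim b$ when $a\le n^Cb$ for a constant $C$ that depends only on $r$. For use in Section 5.1, we analyse the more general loss

$$L^\kappa(b)=L(b)+\kappa\big((b-w)^Tx_0\big)^2,\qquad \kappa\in[0,1].$$

Let $\Delta_\kappa$ be the expected loss of the basic rule minus that of the full model.

#### 4.3.1 Setting

Conditions (3) involve only fitted values and predictions, and they do not change when $\mathbf y$ is rescaled. We may therefore take $\sigma=1$ and use coordinates $(z,c)\sim\mathcal N(0,I_D)$ in which $z\in\mathbb R^d$ spans the group averages and $c\in\mathbb R^r$. Write

$$y=\theta^Tz+\gamma^Tc+\epsilon,\qquad v=1+|\gamma|^2,\qquad \Xi=v+|\theta|^2,\qquad G=I+\gamma\gamma^T,\qquad \nu=n-d.$$

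In the original units, $v=\sigma^2_{\mathcal P}/\sigma^2$ and $\Xi=var(y)/\sigma^2$.

Let $\mathbf Z,\mathbf C$ be the two blocks of the design, and let $\hat\gamma$ be the coefficient of $c$ in the full fit. Define

$$A=\mathbf Z^T\mathbf Z,\quad M=A^{-1},\quad\hat\theta=M\mathbf Z^T\mathbf y,\quad e=\hat\theta-\theta,\quad\delta=M\mathbf Z^T\mathbf C,$$

$$Q=(\mathbf C-\mathbf Z\delta)^T(\mathbf C-\mathbf Z\delta),\quad T=Q^{1/2}\hat\gamma,\quad R=RSS,\quad U=\hat\theta^TA\hat\theta.$$

The reduced model predicts $\hat\theta^Tz$, and the full model adds $\hat\gamma^T(c-\delta^Tz)$. Also, $RSS_{\mathcal P}=R+|T|^2$ and $|\mathbf X\hat w_{\mathcal P}|^2=U$. Splitting $\mathbf C$ and the noise along the column space of $\mathbf Z$ and its complement shows that:

- $A\sim\mathcal W_d(n,I)$, and given $A$, the columns of $\delta$ and the vector $e-\delta\gamma$ are independent $\mathcal N(0,M)$;
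- $Q\sim\mathcal W_r(\nu,I)$, $\;T\mid Q\sim\mathcal N(Q^{1/2}\gamma,I)$ and $R\sim\chi^2_{n-D}$;
- $(A,\delta,e)$, $(Q,T)$, $R$ and $x_0=(z_0,c_0)$ are independent.

At the unlabeled point, put

$$f=\hat\theta^Tz_0,\qquad h=c_0-\delta^Tz_0,\qquad \xi=e^Tz_0-\gamma^Tc_0 .$$

The rule aggregates exactly when $|T|^2\le R/n^2$ and $T\in\mathcal D$, where

$$\mathcal D=\{u\in\mathbb R^r:|u|^p<u^TF\},\qquad F=\lambda R^{p-1}U^{-p/2}f\,Q^{-1/2}h.$$

Expanding the squares and dropping the nonpositive terms that are quadratic in $\hat\gamma$ gives

$$L^\kappa(\hat w_{\mathcal P})-L^\kappa(\hat w)\le2k^TQ^{-1/2}T,\qquad k=\gamma+\delta^Te-\kappa\xi h.$$

Let $\mathbb P^0$ be the law under which $Q\sim\mathcal W_r(\nu,G^{-1})$ and $T\sim\mathcal N(0,I)$ are independent, everything else being unchanged. Since $\det G=v$, comparing the densities gives

$$\frac{d\mathbb P}{d\mathbb P^0}=v^{-\nu/2}\exp(T^TQ^{1/2}\gamma).\tag{5}$$

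Set $\Lambda(u)=\exp(u^TQ^{1/2}\gamma-|u|^2/2)\,\mathbf 1\{|u|^2\le R/n^2\}$. Integrating out $T$, we obtain

$$\Delta_\kappa\le2(2\pi)^{-r/2}\,v^{-\nu/2}\,(\mathcal M+\mathcal R),\tag{6}$$

$$\mathcal M=\mathbb E^0\Big[k^TQ^{-1/2}\!\int_{\mathcal D}u\,du\Big],\qquad\mathcal R=\mathbb E^0\Big[k^TQ^{-1/2}\!\int_{\mathcal D}u\,(\Lambda(u)-1)\,du\Big].$$

#### 4.3.2 Leading term and remainder

The following two bounds are uniform in $\theta$, $\gamma$ and $\kappa$.

**Lemma 1.** $-\mathcal M\gtrsim\lambda\,v^2\,\Xi^{-p/2}$.

*Proof.* The first moment of $\mathcal D$ is proportional to $F$. This reduces $\mathcal M$ to three Stein-type expectations, whose signs follow from $d>p$. See Appendix B.2. ∎

**Lemma 2.** $|\mathcal R|\lesssim\lambda^{1+1/(r+1)}\,v^{7/4}\,\Xi^{-p/2}$.

*Proof.* The factor $\Lambda(u)-1$ is of order $|u|$, so $\mathcal R$ is controlled by the second moment of $\mathcal D$. See Appendix B.3. ∎

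#### 4.3.3 Comparison

**Theorem 3.** *For each $r\ge1$ there is a constant $C_r$ with the following property. Let $\mathcal P$ have $d=D-r\ge r+3$ groups, let $n\ge D+2r+6$, and let $0<\lambda\le n^{-C_r}$. Then, for all $(w,\Sigma,\sigma)$ and $\kappa\in[0,1]$, the basic rule satisfies*

$$\Delta_\kappa\le-\sigma^2\lambda\, n^{-C_r}\,v^{2-\nu/2}\,\Xi^{-p/2}<0.\tag{7}$$

*Proof.* Since $v\ge1$, Equation (6) and the two lemmas give, for some $C=C(r)$,

$$\Delta_\kappa\le-\sigma^2\lambda\, v^{2-\nu/2}\,\Xi^{-p/2}\big(n^{-C}-\lambda^{1/(r+1)}n^C\big).$$

It suffices to take $C_r=(2C+1)(r+1)$. ∎

### 4.4 Dimension Threshold

**Theorem 4.** *Let $n\ge2D+3$, and let $\mathcal F$ be a family of proper partitions. The following are equivalent.*

1. *Some safe rule, choosing among $\mathcal F$ and the full model, aggregates with positive probability.*
2. *Some rule with these choices has MSE strictly below $MSE_{\rm full}$ for all $(w,\Sigma,\sigma)$.*
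3. *$\mathcal F$ contains a partition with $d$ groups, where $2d\ge D+3$.*

*When all partitions are allowed, these statements hold if and only if $D\ge5$.*

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Theorem 2. If 3 holds, then $d\ge r+3$ and $n\ge 2D+3\ge D+2r+6$, so Theorem 3 with $\kappa=0$ gives 2. The finest proper partitions have $d=D-1$, and $2(D-1)\ge D+3$ means $D\ge5$. ∎

*Remark 2.* For $D\le4$ and $n\ge2D+3$, no way of estimating the LinCFA threshold gives a safe rule that sometimes aggregates. This does not contradict the theorems of Bonetti et al. (2023a), which compare two fixed models.

*Remark 3.* The proofs use only that the $V_{\mathcal P}$ are finitely many linear subspaces. Theorem 4 therefore also holds for variable selection, with $d$ the number of retained variables.

## 5 Generalization: intercept and high-dimensional analysis

### 5.1 Regression with an intercept

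When an intercept is fitted, the training set supplies its own unlabeled vector. As before, the features have mean zero.

**Theorem 5.** *Let $\mathcal P$, $n$ and $\lambda$ be as in Theorem 3. Suppose that we observe only $n+1$ samples from $y=w_0+w^Tx+\epsilon$, and fit both models with an intercept. Apply (3) to the centred data, with $x_0=\sqrt{n+1}\,\bar x$, where $\bar x$ is the sample mean of the feature vectors. The resulting predictor has strictly smaller MSE than the full model for all $(w_0,w,\Sigma,\sigma)$.*

*Proof.* An orthogonal transformation of the rows turns the centred data into $n$ independent samples from the model without intercept. These samples, $x_0\sim\mathcal N(0,\Sigma)$ and the mean noise $\bar\epsilon$ are mutually independent.

A fit with slopes $b$ has intercept error $\bar\epsilon-(b-w)^T\bar x$. Its *MSE* is therefore $\mathbb E[L^\kappa(b)]+\sigma^2/(n+1)$ with $\kappa=1/(n+1)$, and Theorem 3 applies. ∎

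### 5.2 High-dimensional algorithm

We return to the model of Section 2.1. The gain in (7) is small, but in high dimension the mistakes of a cautious model selection are smaller still.

Let $\mathcal P_*$ merge only features 1 and 2, and mark its quantities with the subscript $*$. For a partition with $d$ groups, the $S_p$ criterion is

$$S_{\mathcal P}=\frac{(n-1)\,RSS_{\mathcal P}}{(n-d)(n-d-1)}.$$

> **Algorithm 1: Safe feature aggregation**
>
> **Require:** the data; a nonempty family $\mathcal F$ of partitions, each placing features 1 and 2 in the same group; parameters $\eta,\zeta>0$.
>
> **Ensure:** a partition of the features.
>
> 1. Let $\tilde{\mathcal P}$ minimize $S_{\mathcal P}$ over $\mathcal F$.
> 2. Return $\tilde{\mathcal P}$ if all of the following hold:
>    - (i) $RSS_*-RSS\le\eta\,RSS$;
>    - (ii) $|\mathbf X\hat w_*|^2\le e^{2\eta n}RSS$;
>    - (iii) $S_{\tilde{\mathcal P}}\le e^{-5\zeta}S_*$.
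> 3. Otherwise, apply the basic rule (3) to $\mathcal P_*$ with $\lambda=n^{-C_1}$.

**Theorem 6.** *Let $\tau\in(0,1/2)$ and $\zeta=\frac1{10}\log(1+\tau)$. There are $\eta>0$ and $n_0$, depending only on $\tau$, with the following property. If $n\ge n_0$, $\tau n\le D\le(1-\tau)n$ and $|\mathcal F|\le e^{\eta n}$, then Algorithm 1 satisfies:*

*(a) $MSE<MSE_{\rm full}$ for all $(w,\Sigma,\sigma)$;*

*(b) $MSE\le(1+\tau)\min_{\mathcal P\in\mathcal F}MSE_{\mathcal P}$ whenever $(w_1-w_2)^2\,var(x_1-x_2)\le\eta\sigma^2$ and $w^T\Sigma w\le e^{\eta n}\sigma^2$.*

*Proof.* Condition (iii) makes the expected harm of step 2 exponentially small in $n$. Conditions (i) and (ii) make it decay in $v$ and $\Xi$ at least as fast as the gain (7). The complete argument is in Appendix C. ∎

The next result applies this to ordered features, such as measurements along a line, with unknown change points.

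**Theorem 7.** *For every $\tau\in(0,1/2)$ there are $\eta'>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\tau n\le D\le(1-\tau)n$, there is a rule that has $MSE<MSE_{\rm full}$ for all $(w,\Sigma,\sigma)$ and satisfies*

$$MSE\le(1+2\tau)\sigma^2$$

*whenever $w_1,\dots,w_D$ has at most $\eta'n$ constant pieces and $w^T\Sigma w\le e^{\eta'n}\sigma^2$.*

*Proof.* Draw $i$ uniformly from $\{1,\dots,D-1\}$. Run Algorithm 1 with the pair $(i,i+1)$ in place of $(1,2)$, and with all partitions into at most $\eta'n$ intervals that do not separate this pair. For small $\eta'\le\eta$ there are at most $e^{\eta n}$ of them, so (a) holds for every $i$.

If $w_i=w_{i+1}$, then (b) and (1) bound the *MSE* by $(1+\tau)\sigma^2(n-1)/(n-\eta'n-1)$. The other values of $i$ have total probability at most $2\eta'/\tau$, and for them the *MSE* is below $MSE_{\rm full}\le2\sigma^2/\tau$. Taking $\eta'$ small concludes the proof. ∎

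*Remark 4.* For $D=n/2$ the full model has *MSE* close to $2\sigma^2$. On piecewise constant coefficients the rule of Theorem 7 comes arbitrarily close to $\sigma^2$, and it is worse than the full model nowhere.

## 6 Conclusion and Future Work

A data-driven aggregation followed by plain least squares can be guaranteed to improve on the full model. For $n\ge2D+3$, this is possible exactly when some available proper partition has at least $(D+3)/2$ groups, which requires five features. In high dimension, one such partition is enough to make much coarser aggregations safe.

The results settle what is possible and do not yet give a practical method. We have not optimized the constants or run experiments, the certified gain of the basic rule is tiny, and step 1 of Algorithm 1 is an exhaustive search. The proofs also rely on centred Gaussian features. Three questions remain open: other feature distributions, the classification for $n<2D+3$, and whether the unlabeled vector can be dropped in the model without intercept when $\Sigma$ is unknown.

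## References

- Bancroft TA (1944) On biases in estimation due to the use of preliminary tests of significance. *Ann Math Statist* 15.
- Baranchik AJ (1973) Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann Statist* 1:312–321.
- Blyth CR (1951) On minimax statistical decision procedures and their admissibility. *Ann Math Statist* 22.
- Bonetti P, Metelli AM, Restelli M (2023a) Interpretable linear dimensionality reduction based on bias-variance analysis. arXiv:2303.14734.
- Bonetti P, Metelli AM, Restelli M (2023b) Nonlinear feature aggregation: two algorithms driven by theory. arXiv:2306.11143.
- Bonetti P, Metelli AM, Restelli M (2024) Interpretable target-feature aggregation for multi-task learning based on bias-variance analysis. arXiv:2406.07991.
- Breiman L, Freedman D (1983) How many variables should be entered in a regression equation? *J Amer Statist Assoc* 78.
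- Brown LD (1990) An ancillarity paradox which appears in multiple linear regression. *Ann Statist* 18.
- Brown LD, Hwang JT (1982) A unified admissibility proof. In: *Statistical Decision Theory and Related Topics III*.
- Huber N, Leeb H (2012) Shrinkage estimators for prediction out-of-sample: conditional performance. arXiv:1209.0899.
- James W, Stein C (1961) Estimation with quadratic loss. *Proc Fourth Berkeley Symp* 1.
- Judge GG, Bock ME (1978) *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland.
- Kempthorne PJ (1984) Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* 71:593–597.
- Leeb H (2008) Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14:661–690.
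- Park MY, Hastie T, Tibshirani R (2007) Averaged gene expressions for regression. *Biostatistics* 8.
- Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Ann Statist* 9.
- Zhou HH, Hwang JTG (2005) Minimax estimation with thresholding and its application to wavelet analysis. *Ann Statist* 33.

## Appendix A Coarse partitions: proof of Theorem 2

After a linear change of coordinates, $\Sigma=I$ and $\sigma=1$. Let $S=\mathbf X^T\mathbf X$ and $g=\hat w-\hat w_{\hat{\mathcal P}}$. The design, the residual vector, $x_0$ and any randomization have a joint law that does not depend on $w$. Given them, $\hat w\sim\mathcal N(w,S^{-1})$. The hypothesis and the triangle inequality show that $\mathbb E_w|g|^2$ is bounded in $w$.

Set $m=\lfloor D/2\rfloor+1$ and $j=D-m\ge0$. Then $m\le j+2$ and $2(j+2)\le D+3<n-D+1$. By (2), $\mathbb E\|S^{-1}\|^{j+2}<\infty$.

**Averaging over a prior.** For $\alpha\in(0,1)$ and $K\ge1$, put

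$$[w]=(1+|w|^2)^{1/2},\qquad\pi(w)=[w]^{-\alpha}e^{-[w]/K},\qquad\ell(w)=\frac{\alpha}{[w]}+\frac1K.$$

The function $\pi$ is integrable and $|\nabla\pi|\le\pi\ell$. If $\phi_S$ is the $\mathcal N(0,S^{-1})$ density, integration by parts gives

$$\int\pi(w)(\hat w-w)\,\phi_S(\hat w-w)\,dw=-S^{-1}\!\int\nabla\pi(w)\,\phi_S(\hat w-w)\,dw.$$

Integrate the expectation of (4) against $\pi$. The moment bounds above justify Fubini's theorem. With $b(w)=\|S^{-1}\|\ell(w)$, we get

$$0\ge\int\mathbb E_w\big[\pi|g|^2+2g^TS^{-1}\nabla\pi\big]dw\ge\int\pi\,\mathbb E_w\big[|g|^2-2b|g|\big]dw.$$

Since $|g|^2-2b|g|\ge\frac12|g|^2-2b^2\,\mathbf 1\{0<|g|\le4b\}$, it follows that

$$\int\pi\,\mathbb E_w|g|^2\,dw\le4\int\pi\,\mathbb E_w\big[b^2\,\mathbf 1\{0<|g|\le4b\}\big]dw.\tag{8}$$

**Integrating across the tubes.** Each proper $V_{\mathcal P}$ available to the rule lies in an $m$-dimensional subspace $V$. If $0<|g|\le4b$, then $\operatorname{dist}(\hat w,V)\le4b$ for one of these finitely many subspaces.

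Fix $V$ and write $w=w'+w''$, with $w'\in V$ and $w''\perp V$. We have $\pi(w)\le\pi(w')$ and $b(w)\le b(w')$. Given $S$, the law of $\hat w-w$ does not depend on $w$, so

$$\int\mathbb P_w\big(\operatorname{dist}(\hat w,V)\le4b(w')\mid S\big)\,dw''$$

equals the volume of a $j$-dimensional ball of radius $4b(w')$ (equal to 1 if $j=0$). Let $C$ denote constants that depend only on $n$ and $D$. Using (8) and then $m\le j+2$,

$$\int\pi\,\mathbb E_w|g|^2dw\le C\int_{\mathbb R^m}\pi\ell^{j+2}\,dw'\le C\int_{\mathbb R^m}\Big(\alpha^2[w']^{-m-\alpha}+K^{-m}|w'|^{-\alpha}e^{-|w'|/K}\Big)dw'\le C(\alpha+K^{-\alpha}).$$

**Conclusion.** Take $K=e^{1/\alpha^2}$ and let $\alpha\to0$. The bound tends to zero and $\pi\to1$ pointwise. By Fatou's lemma, $\mathbb E_w|g|^2=0$ for almost every $w$. The laws for different $w$ have the same null sets, so $g=0$ almost surely for every $w$. As $\hat w$ almost surely lies in no proper $V_{\mathcal P}$, the rule almost surely does not aggregate. ∎

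## Appendix B Fine partitions: additional proofs

We use the notation and assumptions of Subsection 4.3. They imply $p\ge3$, $d\ge p+1$ and $n\ge4p+1$.

### B.1 Moment bounds

Write $e=\sqrt v\,M^{1/2}g$ and $\delta=M^{1/2}\Gamma$. Each of $g$ and $\Gamma$ has independent standard Gaussian entries, and the pair $(g,\Gamma)$ is independent of $A$. Put

$$N=1+\|M\|,\qquad Y=1+|g|+\|\Gamma\|+|z_0|+|c_0|.$$

The variable $Y$ is independent of $A$, and each fixed moment of $Y$ is $\lesssim1$. The definitions give

$$|f|\le U^{1/2}N^{1/2}Y,\qquad|h|\le N^{1/2}Y^2,\qquad|k|\lesssim\sqrt v\,NY^4.\tag{9}$$

Moreover, $\Xi\le N(v+\theta^TA\theta)$ and $\theta^TA\theta\le2U+2v|g|^2$. Hence

$$\Xi/U\le2NY^2(1+v/U).\tag{10}$$

Given $A$, the variable $U/v$ is noncentral $\chi^2_d$, so it is stochastically larger than a central $\chi^2_d$. Since $d\ge p+1$, the conditional moment of order $p/2+1/4$ of $v/U$ is bounded by a constant depending only on $p$. Also, $\mathbb E[N^{(p+5)/2}]\lesssim1$ by (2), because $n-d+1\ge3r+7>p+5$. Applying (10) and Hölder's inequality conditionally on $A$, we conclude that

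$$\mathbb E\big[N^{5/2}Y^9U^{-p/2}\big]\lesssim\Xi^{-p/2}.\tag{11}$$

These bounds also give the absolute integrability needed to exchange integrals below.

### B.2 Leading term

**Lemma 3.** *Define*

$$I_1=\mathbb E\Big[\frac{(1+|e|^2/v)\,\hat\theta^Te}{U^{p/2}}\Big],\qquad I_2=\mathbb E\Big[\frac{\hat\theta^TMe}{U^{p/2}}\Big],\qquad I_3=\mathbb E\Big[\frac{(1+\operatorname{tr}M)\,\hat\theta^Te}{U^{p/2}}\Big].$$

*Then $I_1\gtrsim v\,\Xi^{-p/2}$, $\;I_2\gtrsim v\,\Xi^{-p/2}$ and $I_3\ge0$.*

*Proof.* Given $A$, we have $e\sim\mathcal N(0,vM)$. Dividing $\theta$ and $e$ by $\sqrt v$ reduces the claim to $v=1$. Let $\rho=|\theta|$ and $\beta=\theta^TA\theta$.

**Step 1: integrating out $e$.** Use $U^{-p/2}=c_p\int_0^\infty s^{p/2-1}\exp(-sU/2)\,ds$, with $c_p>0$, and substitute $t=s/(1+s)$. Multiplying the density of $e$ by $\exp(-sU/2)$ gives $(1-t)^{d/2}\exp(-t\beta/2)$ times the density of $\mathcal N(-t\theta,(1-t)M)$. Put

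$$B_1=\operatorname{tr}M-t\rho^2,\qquad B_2=\operatorname{tr}M^2-t\,\theta^TM\theta.$$

Under this new Gaussian law:

- $\hat\theta^Te$ has mean $(1-t)B_1$, and $\hat\theta^TMe$ has mean $(1-t)B_2$;
- $|e|^2$ has mean $t^2\rho^2+(1-t)\operatorname{tr}M$;
- $\hat\theta^Te$ and $|e|^2$ have covariance $2(1-t)\big[(1-t)B_2+t^2\theta^TM\theta\big]$.

Define

$$\langle\varphi\rangle=c_p\int_0^1\varphi(t)\,t^{p/2-1}(1-t)^{(d-p)/2}\exp(-t\beta/2)\,dt.$$

Then $I_2=\mathbb E\langle B_2\rangle$, $\;I_3=\mathbb E\langle(1+\operatorname{tr}M)B_1\rangle$ and

$$I_1=\mathbb E\big\langle B_1\big(1+(1-t)\operatorname{tr}M+t^2\rho^2\big)+2(1-t)B_2+2t^2\theta^TM\theta\big\rangle.$$

**Step 2: averaging over directions.** The law of $A$ is rotation invariant. We may therefore average over $\theta=\rho\omega$, with $\omega$ uniform on the unit sphere. For $i=1,2$, the function $B_i\exp(-t\beta/2)$ is the divergence in $\theta$ of $M^i\theta\exp(-t\beta/2)$. Differentiating the divergence theorem with respect to the radius gives

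$$\mathbb E_\omega[B_i\exp(-t\beta/2)]=\rho^{1-d}\frac{d}{d\rho}\Big(\rho^d\,\mathbb E_\omega[\omega^TM^i\omega\exp(-t\beta/2)]\Big)=\mathbb E_\omega[\omega^TM^i\omega\,(d-t\beta)\exp(-t\beta/2)].$$

The equality of the outer terms extends to $\rho=0$ by continuity. Now rotate back so that $\omega$ is the first coordinate vector, and let $a=A_{11}\sim\chi^2_n$, so that $\beta=\rho^2a$. We obtain

$$I_2=\mathbb E\big[(M^2)_{11}\langle d-t\beta\rangle\big],\qquad I_3=\mathbb E\big[(1+\operatorname{tr}M)M_{11}\langle d-t\beta\rangle\big],$$

$$I_1=\mathbb E\Big[M_{11}\langle d-t\beta\rangle+\big(M_{11}\operatorname{tr}M+2(M^2)_{11}\big)\langle(1-t)(d-t\beta)\rangle+\rho^2M_{11}\langle t^2(d+2-t\beta)\rangle\Big].$$

**Step 3: signs.** For $m>0$ and any nonincreasing $\varrho\ge0$ on $[0,1]$, integration by parts gives

$$\int_0^1\varrho(t)\,t^{m/2-1}(m-t\beta)\exp(-t\beta/2)\,dt=2\int_0^1\varrho\;d\big(t^{m/2}\exp(-t\beta/2)\big)\ge0.$$

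Hence $\langle p-t\beta\rangle$, $\langle(1-t)(p-t\beta)\rangle$ and $\langle t^2(p+4-t\beta)\rangle$ are nonnegative. Let $\Phi(a)=\langle1\rangle$. Since $d\ge p+1$, we get $\langle d-t\beta\rangle\ge\Phi(a)$, $\;\langle(1-t)(d-t\beta)\rangle\ge0$ and

$$\rho^2\langle t^2(d+2-t\beta)\rangle\ge-\rho^2\langle t^2\rangle\ge-\frac{\langle t\beta\rangle}{a}\ge-\frac pa\,\Phi(a).$$

Using also $(M^2)_{11}\ge M_{11}^2\ge a^{-2}$, we find

$$I_3\ge0,\qquad I_2\ge\mathbb E[\Phi(a)/a^2],\qquad I_1\ge\mathbb E\big[M_{11}(1-p/a)\Phi(a)\big].$$

**Step 4: integrating out $a$.** The variable $aM_{11}\ge1$ depends only on the direction of the first column of $\mathbf Z$ and on the other columns. It is therefore independent of $a$. The function

$$a^{p/2}\Phi(a)=c_p\int_0^as^{p/2-1}(1-s/a)^{(d-p)/2}\exp(-s\rho^2/2)\,ds$$

is nondecreasing, and so is $1-p/a$. Weighting the $\chi^2_n$ law by $a^{-1-p/2}$ gives the $\chi^2_{n-p-2}$ law. Under the latter, $1-p/a$ has mean $1-p/(n-p-4)\ge1/2$. Two nondecreasing functions of one variable have nonnegative covariance, so $I_1\ge\frac12\mathbb E[\Phi(a)/a]$.

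Finally, $a\le2n$ with probability at least $1/2$. On this event, restricting the integral $\langle1\rangle$ to $t\le1/(2n(1+\rho^2))$ shows that $\Phi(a)\gtrsim(1+\rho^2)^{-p/2}$. This proves the bounds on $I_1$ and $I_2$. ∎

*Proof of Lemma 1.* The set $\mathcal D$ is symmetric about the axis of $F$, lies in the half-space $u^TF>0$, and scales as $|F|^{1/(r+1)}$. Hence $\int_{\mathcal D}u\,du=c'_rF$ for a constant $c'_r>0$. Since $\mathbb E^0[Q^{-1}]=G/(n-D-1)$, independence gives

$$-\mathcal M=\frac{c'_r\,\lambda\,\mathbb E[R^{p-1}]}{n-D-1}\,J,\qquad J=-\mathbb E\big[U^{-p/2}f\,h^TGk\big].$$

Let $k_0=\gamma+\delta^Te$, so that $k=k_0-\kappa\xi h$. Given the training data, $(f,\xi,h)$ is centred Gaussian, with

$$\mathbb E[fh]=-\delta^T\hat\theta,\quad\mathbb E[\xi h]=-k_0,\quad\mathbb E[f\xi]=\hat\theta^Te,\quad\mathbb E[h^TGh]=\operatorname{tr}G+\operatorname{tr}(\delta G\delta^T).$$

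The formula for Gaussian fourth moments yields

$$J=(1+2\kappa)\,\mathbb E\big[U^{-p/2}\,\hat\theta^T\delta Gk_0\big]+\kappa\,\mathbb E\big[U^{-p/2}\,\hat\theta^Te\,\big(\operatorname{tr}G+\operatorname{tr}(\delta G\delta^T)\big)\big].$$

Given $(A,e)$, the matrix $\delta$ has mean $e\gamma^T/v$, and the rows of $A^{1/2}\delta$ are independent with covariance $I-\gamma\gamma^T/v=G^{-1}$. Since $G\gamma=v\gamma$,

$$\mathbb E[\delta G\gamma\mid A,e]=|\gamma|^2e,\qquad\mathbb E[\delta G\delta^T\mid A,e]=\frac{|\gamma|^2}{v}ee^T+rM.$$

Substituting these, together with $\operatorname{tr}G=r+|\gamma|^2$, gives

$$J=(1+3\kappa)|\gamma|^2I_1+(1+2\kappa)\,rI_2+\kappa\, rI_3.$$

Since $|\gamma|^2+r\ge v$, Lemma 3 shows that $J\gtrsim v^2\,\Xi^{-p/2}$. ∎

### B.3 Remainder

*Proof of Lemma 2.* Let $H=\gamma^TQ\gamma$ and

$$W=\frac n{\sqrt R}+(\sqrt H+\sqrt R)\exp\Big(\frac{R+H}{2n}\Big).$$

We claim that $|\Lambda(u)-1|\le W|u|$ for every $u$. For $|u|>\sqrt R/n$ this follows from the first term of $W$. Otherwise, the exponent in $\Lambda(u)$ has absolute value at most $|u|(\sqrt H+\sqrt R)$, and it is at most $\sqrt{RH}/n\le(R+H)/(2n)$. The mean value theorem then gives the claim.

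Let $q=p/(p-1)=1+1/(r+1)\le3/2$. The set $\mathcal D$ lies in the ball of radius $|F|^{1/(p-1)}$, so $\int_{\mathcal D}|u|^2du\lesssim|F|^q$. By (9),

$$|F|^q\le\lambda^qR^p\,U^{-p/2}(NY^3)^q\,\|Q^{-1}\|^{q/2}.$$

Let $Q_0=G^{1/2}QG^{1/2}$. Under $\mathbb P^0$ it has law $\mathcal W_r(\nu,I)$, and $\|Q^{-1}\|\le v\|Q_0^{-1}\|$. Using (9) for $k$, and then independence,

$$|\mathcal R|\lesssim\lambda^qv^{7/4}\;\mathbb E^0\big[WR^p(1+\|Q_0^{-1}\|)^{5/4}\big]\;\mathbb E\big[N^{5/2}Y^9U^{-p/2}\big].$$

Under $\mathbb P^0$, the variables $R$ and $H=\gamma^TQ_0\gamma/v$ are independent and stochastically smaller than $\chi^2_n$. Hence $\mathbb E^0[\exp(2(R+H)/n)]\le(1-4/n)^{-n}$, which is bounded because $n\ge13$. Also, $\mathbb E^0[(1+\|Q_0^{-1}\|)^{5/2}]\lesssim1$ by (2), because $\nu-r+1\ge9$. Two applications of the Cauchy–Schwarz inequality show that the first expectation above is $\lesssim1$. The second is bounded by (11). ∎

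## Appendix C High-dimensional algorithm: proof of Theorem 6

We use the coordinates of Subsection 4.3.1 for $\mathcal P_*$, so that $\sigma=1$, $r=1$, $p=3$, $\nu=n-D+1$ and $Q_0=vQ$. The positive constants $c$ and $C$ depend only on $\tau$. We then take $\eta$ small and $n_0$ large.

Call a partition $\mathcal P$ *accurate* if both $L_{\mathcal P}/MSE_{\mathcal P}$ and $S_{\mathcal P}/MSE_{\mathcal P}$ lie in $[e^{-\zeta},e^\zeta]$. Write the first law in (1) as $\sigma_{\mathcal P}^2\chi^2_{n+1}/\chi^2_{n-d+1}$, with dependent numerator and denominator. All the chi-squared variables involved then have at least $\tau n$ degrees of freedom. By Chernoff's bound, each fixed partition is accurate with probability at least $1-e^{-cn}$.

Let $L^{\rm alg}$ be the loss of Algorithm 1, and let $L^{\rm b}\in\{L_*,L_{\rm full}\}$ be the loss of the basic rule. We first prove that

$$\mathcal H:=\mathbb E[(L^{\rm alg}-L^{\rm b})_+]\le e^{-cn/8}\,v^{-\nu/2}\,\Xi^{-3/2}.\tag{12}$$

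For $\mathcal P\in\mathcal F$, let $E_{\mathcal P}$ be the event that (i) and (ii) hold, $S_{\mathcal P}\le e^{-5\zeta}S_*$, and $L_{\mathcal P}>\min(L_*,L_{\rm full})$. Then $\mathcal H\le\sum_{\mathcal P\in\mathcal F}\mathbb E[L_{\mathcal P}\mathbf 1_{E_{\mathcal P}}]$. Moreover, $E_{\mathcal P}\subseteq E'\cup E''$, where

$$E'=\{S_{\mathcal P}\le e^{-5\zeta}S_*,\ L_{\mathcal P}>e^{-\zeta}L_*\},\qquad E''=\{\text{(i) holds},\ L_{\rm full}<e^{-\zeta}L_*\}.$$

**The event $E'$.** It cannot occur when $\mathcal P$ and $\mathcal P_*$ are both accurate, so $\mathbb P(E')\le2e^{-cn}$. We transfer this bound to $\mathbb P^0$.

Since $V_{\mathcal P}\subseteq V_{\mathcal P_*}$, the quantities $L_{\mathcal P}$, $L_*$ and $RSS_{\mathcal P}-RSS_*\ge0$ are functions of $(A,\hat\theta)$. The first inequality in $E'$ says that $RSS_{\mathcal P}-RSS_*$ is at most a fixed multiple of $RSS_*$. For fixed $(A,\hat\theta)$, if it holds then it still holds for larger $RSS_*$.

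Now $RSS_*=R+T^2$ has law $\chi^2_\nu$ under $\mathbb P^0$ and $v\chi^2_\nu$ under $\mathbb P$. In both cases it is independent of $(A,\hat\theta)$, whose law is the same. Since $v\ge1$, we get $\mathbb P^0(E')\le\mathbb P(E')\le2e^{-cn}$.

**The event $E''$.** The triangle inequality gives

$$\sqrt{L_{\rm full}}\ge\sqrt{L_*}-|\hat\gamma|(1+|\delta|^2)^{1/2}.$$

Under (i), we have $\hat\gamma^2=vT^2/Q_0\le\eta L_*R/Q_0$, because $L_*\ge v$. Under $\mathbb P^0$, we have $Q_0\sim\chi^2_\nu$, $R\sim\chi^2_{\nu-1}$ and $|\delta|^2\sim\chi^2_{D-1}/\chi^2_{\nu+1}$. Thus, outside an event of probability $e^{-cn}$, both $R/Q_0\le2$ and $1+|\delta|^2\le2/\tau$.

In that case $\sqrt{L_{\rm full}}\ge(1-2\sqrt{\eta/\tau})\sqrt{L_*}$, which excludes $E''$ for small $\eta$. Altogether, $\mathbb P^0(E_{\mathcal P})\le3e^{-cn}$.

**Proof of (12).** Under (i), the density (5) is at most $v^{-\nu/2}\exp(\sqrt\eta\,(R+Q_0)/2)$. Hölder's inequality, with norms taken under $\mathbb P^0$, gives

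$$\mathbb E[L_{\mathcal P}\mathbf 1_{E_{\mathcal P}}]\le v^{-\nu/2}\,\|L_{\mathcal P}\|_4\,\big\|e^{\sqrt\eta(R+Q_0)/2}\big\|_4\;\mathbb P^0(E_{\mathcal P})^{1/4}\;\mathbb P^0(U\le e^{2\eta n}R)^{1/4}.$$

The first norm is at most $C\,\Xi$, by (1) and $\sigma^2_{\mathcal P}\le\Xi$. The second is at most $(1-4\sqrt\eta)^{-n/4}\le e^{2\sqrt\eta\,n}$. Since $D$ and $n-D$ are large, (10), (2) and Hölder's inequality give $\mathbb E[U^{-10}]\le n^C\,\Xi^{-10}$, as in Appendix B.1. By Markov's inequality,

$$\mathbb P^0(U\le e^{2\eta n}R)\le e^{20\eta n}\,\mathbb E[R^{10}]\,\mathbb E[U^{-10}]\le e^{20\eta n}\,n^C\,\Xi^{-10}.$$

Summing over $\mathcal F$, we find

$$\mathcal H\le n^C\exp\big((6\eta+2\sqrt\eta-c/4)\,n\big)\,v^{-\nu/2}\,\Xi^{-3/2}.$$

This gives (12) for small $\eta$ and large $n$.

**Proof of (a).** By Theorem 3 and (12),

$$MSE-MSE_{\rm full}\le\Delta_0+\mathcal H\le v^{-\nu/2}\,\Xi^{-3/2}\big(e^{-cn/8}-n^{-2C_1}\big),$$

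which is negative for $n\ge n_0$.

**Proof of (b).** In the original units, $\gamma^2=(w_1-w_2)^2\,var(x_1-x_2\mid z)/(4\sigma^2)$. The assumptions therefore give $\gamma^2\le\eta/4$ and $\Xi\le1+e^{\eta n}$.

Since $T-\gamma\sqrt Q$ is standard Gaussian and $Q/R\to1$ in probability, (i) holds with probability tending to one. The same is true of (ii), because $U\le|\mathbf y|^2\sim\Xi\chi^2_n$. For $\eta<c/2$, a union bound shows that $\mathcal P_*$, the full model and all members of $\mathcal F$ are accurate with probability tending to one. Let $\mathcal G$ be the intersection of these events. Then $\mathbb P(\mathcal G)\to1$, uniformly in the parameters allowed in (b).

Let $\mu=\min_{\mathcal P\in\mathcal F}MSE_{\mathcal P}\ge1$. On $\mathcal G$ we have $S_{\tilde{\mathcal P}}\le e^\zeta\mu$, and there are two cases.

- If (iii) holds, then $L^{\rm alg}=L_{\tilde{\mathcal P}}\le e^{2\zeta}S_{\tilde{\mathcal P}}\le e^{3\zeta}\mu$.
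- If (iii) fails, then $MSE_*\le e^\zeta S_*\le e^{6\zeta}S_{\tilde{\mathcal P}}\le e^{7\zeta}\mu$. By (1), $MSE_{\rm full}\le e^\zeta MSE_*$ for large $n$. Hence $L^{\rm alg}\le\max(L_*,L_{\rm full})\le e^{9\zeta}\mu$.

Since $v\le2$, the second moments of $L_*$ and $L_{\rm full}$ are bounded by (1). The Cauchy–Schwarz inequality and (12) then give

$$\mathbb E[L^{\rm alg}\mathbf 1_{\mathcal G^c}]\le\mathcal H+\mathbb E[(L_*+L_{\rm full})\mathbf 1_{\mathcal G^c}]=o(1).$$

Therefore $MSE\le e^{9\zeta}\mu+o(1)\le e^{10\zeta}\mu=(1+\tau)\mu$ for $n\ge n_0$. ∎
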